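# Approximate Projective Decoding in Near-Linear Size and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural dependency parsers do well with little or no explicit decoding, and it has been proposed that their recurrent layers decode implicitly. The known recurrent simulation of Eisner's algorithm needs a hidden state of quadratic size. We show that near-optimal decoding is far cheaper. We consider first-order models on $n$ words with $m$ scored arcs, where scores are nonnegative, polynomially bounded integers and all other arcs are allowed at score zero. A projective tree with at least $1-\varepsilon$ times the optimal score can be found in time $O((n+m)\varepsilon^{-2}\log^5 n)$. Our main result is that, for fixed $\varepsilon$, such a tree can also be found by a circuit of near-linear size and polylogarithmic depth. Given a bounded number of candidate heads per word, a recurrent stack of polylogarithmic width and depth can therefore decode near-optimally, provided it has dilated connections and position embeddings. Without dilation, a finite-precision bidirectional stack needs $\Omega(n)$ bits of state, summed over its layers, to guarantee $15/16$ of the optimum.

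## 1 Introduction

Graph-based parsers have traditionally had two parts: a model that scores arcs, and a dynamic program that assembles the best tree. With recurrent encoders, the second part has come to matter surprisingly little. This raises two questions. How much computation does projective decoding need? And can a small recurrent network supply it?

We answer both for decoding to within an arbitrarily small fraction of the optimal score. For nonnegative scores, this costs little more than reading them, and the computation can be made very shallow. A small recurrent stack can carry it out if its connections may skip positions, and cannot otherwise.

**The context.** The parser of Kiperwasser and Goldberg (2016) uses the cubic-time algorithm of Eisner (1996). Dozat and Manning (2017) and Zhang et al. (2017) instead train each word to select its own head. Schluter (2019) observed that accuracy remains competitive when decoding is dropped at test time as well. She argued that no much faster exact decoder exists, and that recurrent layers can simulate Eisner's algorithm.

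Her simulation keeps the whole chart in a hidden state of dimension $\Theta(n^2)$. It leaves open whether a network of moderate size can do anything comparable. Since parsers are judged by the proportion of correct attachments, it is natural to ask this about near-optimal trees.

**Our contributions.** All results concern first-order scores. The upper bounds assume nonnegative, polynomially bounded integer scores and no forbidden arcs.

1. We give a deterministic $(1-\varepsilon)$-approximation whose running time is near-linear in the number of words and scored arcs (Theorem 1). A variant comes within a factor $1+\varepsilon$ of the least expected number of attachment errors (Corollary 1.1).
2. We achieve the $(1-\varepsilon)$ guarantee with circuits of near-linear size and polylogarithmic depth, both with polynomial dependence on $1/\varepsilon$ (Theorem 2). The same holds for noncrossing digraphs, bracketings, and weighted independent sets in circle graphs.
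3. We realise this decoder as a dilated recurrent stack with position embeddings. For fixed $\varepsilon$ and a bounded number of candidate heads per word, its width and depth are polylogarithmic (Theorem 3). Undilated stacks, including finite-precision BiLSTMs followed by head selection, need linear state on such inputs to reach $15/16$ of the optimum (Theorem 4).

## 2 Preliminaries

**Projective decoding.** A sentence has words $1,\dots,n$, with $n\ge2$, and a root $0$. An arc $(h,d)$ has head $h\ge0$ and dependent $d\ge1$, with $h\ne d$. It *covers* the words strictly between $h$ and $d$. A spanning tree rooted at $0$ is *projective* if every word covered by an arc is a descendant of that arc's head.

The input lists $m\ge1$ distinct arcs with integer scores $0\le w(h,d)\le n^{O(1)}$. Unlisted arcs may be used and score zero. A full score matrix has $m=n^2$, while a model pruned to a few heads per word has $m=O(n)$. We write $\mathrm{OPT}$ for the largest total score of a projective tree.

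Throughout, $0<\varepsilon<1$. The symbol $Q$ denotes a quantity bounded by a fixed polynomial in $\log n$ and $1/\varepsilon$, and may differ between occurrences. Running times refer to the word RAM.

**Recurrent stacks.** A bidirectional layer with *dilation* $\Delta$ reads vectors $\mathbf x_1,\dots,\mathbf x_n$ and computes

$$\overrightarrow{\mathbf h}_i=\phi(\overrightarrow{\mathbf h}_{i-\Delta},\mathbf x_i),\qquad \overleftarrow{\mathbf h}_i=\phi'(\overleftarrow{\mathbf h}_{i+\Delta},\mathbf x_i).$$

States outside the sentence are zero. The two states at position $i$ form the next layer's input there. A *ReLU layer* has cells of the form $\mathrm{ReLU}(\mathbf b+\mathbf W\mathbf h+\mathbf U\mathbf x)$. A stack is *plain* if every layer has $\Delta=1$. It is *dilated* if each layer may use any power of two (Chang et al., 2017).

## 3 Related Work

**Exact decoding.** Schluter (2019) states a cubic lower bound under the Exponential Time Hypothesis. The argument treats a running time of $n^{(3-\epsilon)k}$ as $n^{o(k)}$, which does not follow, and we do not use it. Weighted chart parsing reduces to min-plus matrix multiplication by Valiant's method (see Bringmann et al., 2016). That product is now known to be truly subcubic, though the known bounds are far from quadratic (Alman and Vassilevska Williams, 2026). For a heaviest noncrossing subset of $m$ chords, the classical bound is $O(m^2)$ (Supowit, 1987).

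**Approximate decoding.** The closest work concerns strings. Saha (2017) approximates RNA folding with additive error $\varepsilon n$ in time $\tilde O(n^2/\varepsilon)$. Das et al. (2022) approximate Dyck edit distance within $1+\varepsilon$ in the same time. Both charge the error of a split to its smaller side. We borrow this idea, in the form of a heavy-path decomposition (Sleator and Tarjan, 1983).

Those two algorithms fill a quadratic chart and rely on neighbouring cells having similar values, which fails for general arc scores. Beam search gives linear time without a guarantee (Huang et al., 2019). We know of no earlier approximation scheme for our problem that is near-linear in the number of scored arcs.

**Parallel and neural decoding.** Context-free recognition has polylogarithmic depth (Ruzzo, 1980), but the standard construction examines $n^6$ combinations of items. Jerad et al. (2026) implement it in a looped transformer with $O(n^6)$ padding symbols. Khalighinejad et al. (2023) train transformers to approximate CKY decoding.

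Longest increasing subsequence is a special case of our chord problem. Its unweighted version has near-linear work and polylogarithmic depth (Cao et al., 2023). Gawrychowski and Janczewski (2021) approximate it using tables indexed by rounded values and dyadic ranges. We use similar tables, and our shortcuts are in the spirit of hopsets (Cohen, 2000). The new difficulty is that subtrees hang on both sides of a nested sequence of arcs, and a dyadic cut can destroy them.

Our lower bound uses the communication argument applied to recurrent networks by Sanford et al. (2023) and Bhattamishra et al. (2024).

## 4 First-Order Projective Decoding in Near-Linear Time

We begin with the sequential algorithm, whose components are reused in Section 5.

**Theorem 1.** *For nonnegative scores as in Section 2, a projective tree of score at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $O((n+m)\varepsilon^{-2}\log^5 n)$.*

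**Idea of the proof.** We turn arcs into chords so that the only constraint is that chords do not cross. The chart of this problem is monotone, so after rounding each row has few distinct values. We round only the structures that hang off a heavy path. Each chord is then affected by rounding only logarithmically often.

**From trees to chords.** Two distinct arcs *conflict* if

- (i) their four endpoints are distinct and interleave,
- (ii) they have the same dependent, or
- (iii) they are $(p,h)$ and $(h,d)$, where $p=d$ or $(h,d)$ covers $p$.

**Lemma 1.1.** *A set $F$ of arcs extends to a projective tree if and only if no two of its arcs conflict. To extend it, attach each headless word to the head of the shortest arc of $F$ covering it, or to $0$ if there is none.*

*Proof.* In a projective tree, (ii) is impossible, and (iii) would make $p$ both the head and a descendant of $h$. Under (i), the heads of the two arcs would be proper descendants of each other.

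Conversely, let $F$ be conflict-free and extend it as described. Let $e=(h,d)\in F$ cover a word $x$. We use two facts.

(a) *The head of $x$ is $h$, $d$, or a word covered by $e$.* If the arc into $x$ is in $F$, this follows from (i). Otherwise, the shortest arc covering $x$ does not interleave with $e$, so its span lies within that of $e$.

(b) *Every dependent of $x$ is covered by $e$.* For an arc of $F$, conditions (i), (ii) and (iii) exclude dependents outside the span, at $d$, and at $h$, respectively. A new dependent of $x$ lies between $x$ and an old one.

By (b), a new arc $(h,x)$ derived from $e$ lies on no cycle, since $e$ covers all descendants of $x$. Arcs leaving $0$ lie on no cycle either. Suppose $F$ contains a cycle, with leftmost word $u$ and arcs $(p,u)$ and $(u,d)$. By (iii), $d<p$. Then $(p,u)$ covers $d$ and, by (b), all its descendants. These include $p$, a contradiction.

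So we have a tree. By (a), the path from $x$ to the root meets $h$ or $d$, and hence $x$ descends from $h$. A new arc leaving $h$ covers only words that its defining arc covers, or else leaves the root. Thus the tree is projective. □

For an arc $(h,d)$, let $\sigma=\operatorname{sign}(d-h)$ and $\lambda=|d-h|/(n+1)$. Its *chord* has weight $w(h,d)$ and joins the points

$$\text{tail}=h+\sigma\frac{2-\lambda}{5},\qquad \text{tip}=d+\sigma\frac{1-\lambda}{5}.$$

All these points are distinct. Two chords *cross* if their endpoints interleave.

**Lemma 1.2.** *Two arcs conflict if and only if their chords cross.*

*Proof.* If the arcs share no word, the chord endpoints are ordered as the words are.

Arcs with the same head give disjoint chords if they point in opposite directions, and nested chords otherwise.

Arcs with the same dependent give crossing chords. If they come from opposite sides, both chords overshoot the dependent. If they come from the same side, the longer arc overshoots less.

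Finally consider $(p,h)$ and $(h,d)$, with $h<d$ by symmetry. The tip of the first chord lies outside the second chord. Its tail lies inside exactly when $h<p\le d$. □

It therefore suffices to find a noncrossing set of chords of nearly maximum weight. Completing it to a tree cannot lower the score.

**Notation.** We renumber the endpoints in order, as distinct positions in $\{1,\dots,N\}$, where $N<4m$ is a power of two. Chord $e$ has endpoints $a_e<b_e$ and weight $w_e$. A set of positions *supports* $v$ if some noncrossing set of weight at least $v$ has all its endpoints there.

Let $U=n^{O(1)}$ be a power of two that bounds the total weight, and fix $0<\delta<1$. A *level* is an integer in $[0,U]$ whose binary digits after the leading $\lceil\log_2(1/\delta)\rceil+1$ are zero. There are $R=O(\delta^{-1}\log n)$ levels. For an integer $v\in[0,U]$, the largest level $\mathrm{rd}(v)\le v$ satisfies $\mathrm{rd}(v)\ge(1-\delta)v$.

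A *table* assigns a level $g(i,j)$ to each pair $0\le i<j\le N+1$. We require that $g$ is monotone under inclusion of intervals, and that the open interval $(i,j)$ supports $g(i,j)$. A table is stored in $O(NR)$ space through the values

$$\mathrm{right}(i,u)=\min\{j>i: g(i,j)\ge u\},\qquad \mathrm{left}(j,u)=\max\{i<j: g(i,j)\ge u\}$$

for all levels $u$. Undefined entries are ignored. A value $g(i,j)$ is recovered by binary search.

A table is *$(r,\rho)$-good*, for $\rho\le1$, if $g(i,j)\ge\rho\,w(S)$ for every noncrossing set $S$ of fewer than $2^r$ chords inside $(i,j)$. The zero table is $(0,1)$-good. We put $J=\lceil\log_2(m+1)\rceil$ and aim for a $(J,1-\varepsilon)$-good table.

**Ladders.** A *ladder* $L=e_1,\dots,e_k$ is a sequence of chords, each enclosing the previous one. Writing $a_s,b_s$ for the endpoints of $e_s$, its value with respect to $g$ is

$$\mathrm{val}(L)=\sum_{s=1}^{k}w_{e_s}+\sum_{s=1}^{k-1}\big(g(a_{s+1},a_s)+g(b_s,b_{s+1})\big).$$

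The interval $[a_k,b_k]$ supports this value.

**Lemma 1.3.** *Let $g$ be $(r,\rho)$-good, and let $S$ be a nonempty noncrossing set of fewer than $2^{r+1}$ chords inside $(i,j)$. Then some ladder $L=e_1,\dots,e_k$ inside $(i,j)$ satisfies*

$$g(i,a_k)+\mathrm{val}(L)+g(b_k,j)\ge\rho\,w(S).$$

*Proof.* List the outermost chords of $S$ from left to right, counting each together with the chords it encloses. Select the first at which the running count exceeds $|S|/2$. Fewer than $2^r$ chords lie on either side of it. Repeat inside the selected chord until it encloses nothing.

The selected chords form a ladder. Every other chord of $S$ lies in one of the intervals on which the left-hand side evaluates $g$. Each such interval contains fewer than $2^r$ chords of $S$, so goodness gives the bound. □

**Joins.** A *block* is a triple $(a,b;v)$ such that $[a,b]$ supports $v$. The *join* of $g$ with a list $\mathcal B$ of blocks is the table

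$$g'(i,j)=\max\Big\{g(i,j),\ \max_{(a,b;v)\in\mathcal B,\ i<a,\ b<j}\mathrm{rd}\big(g(i,a)+v+g(b,j)\big)\Big\}.$$

To compute it, form the triple

$$\big(\mathrm{left}(a,u),\ \mathrm{right}(b,u'),\ \mathrm{rd}(u+v+u')\big)$$

for every block and every pair of levels $u,u'$. Then $g'(i,j)\ge\theta$ exactly when $g(i,j)\ge\theta$ or some triple $(i',j',\theta')$ has $i\le i'$, $j'\le j$ and $\theta'\ge\theta$.

Record the least $j'$ for each $(i',\theta')$, take suffix minima in both coordinates, and compare with the old entries. This gives the new array $\mathrm{right}$, and $\mathrm{left}$ is symmetric. The time is $O(|\mathcal B|R^2+NR)$.

*Proof (of Theorem 1).* Set $\delta=\varepsilon/J$. Given $g$, let $D(e)$ be the largest value of a ladder with outermost chord $e$. Then

$$D(e)=w_e+\max\big\{0,\ \max\,(u+D(f)+u')\big\},$$

where the inner maximum is over chords $f$ and levels $u,u'$ with

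$$\mathrm{right}(a_e,u)\le a_f\quad\text{and}\quad\mathrm{right}(b_f,u')\le b_e.$$

We sweep the positions from left to right, keeping a search tree that answers suffix-maximum queries. Once $D(f)$ is known, we schedule for each $u'$ an insertion at time $\mathrm{right}(b_f,u')$, with key $a_f$ and value $D(f)+u'$. After the insertions at time $b_e$, one query for each $u$ gives $D(e)$. The sweep takes $O(mR\log n)$ time.

Now join $g$ with the blocks $(a_e,b_e;D(e))$. By Lemma 1.3, an $(r,\rho)$-good table becomes $(r+1,(1-\delta)\rho)$-good. After $J$ rounds, $g(0,N+1)\ge(1-\varepsilon)\mathrm{OPT}$.

Every stored entry is obtained from earlier entries on disjoint sets of positions, so backpointers recover a noncrossing set of at least this weight. Lemmas 1.1 and 1.2 turn it into a tree. Since $R=O(\varepsilon^{-1}\log^2n)$, the rounds take $O(JmR^2)=O(m\varepsilon^{-2}\log^5n)$ time. The two conversions take $O((n+m)\log n)$. □

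For an accurate model, the number of errors is a more demanding measure than the score. Let $W$ be the sum of all listed scores. If the scores are head probabilities multiplied by a common factor, then $W-w(T)$ is that factor times the expected number of wrong heads in the tree $T$.

**Corollary 1.1.** *Under the assumptions of Theorem 1, a projective tree $T$ with $W-w(T)\le(1+\varepsilon)(W-\mathrm{OPT})$ can be found in time $O((n+m)\varepsilon^{-4}\log^5n)$.*

*Proof.* Assume $1/\varepsilon$ is an integer. Let $S$ be an optimal set of chords, and put $E=W-w(S)$.

We use the greedy procedure of Bar-Yehuda and Even (1981). Chords have capacities. While two unsaturated chords cross, we charge both equally until one is saturated. A tree storing range minima and maxima of opposite endpoints finds crossing partners, so this takes $O(m\log n)$ time.

First use capacities $w_e$. Let $A$ be the saturated chords and $I$ the rest. Then $I$ is noncrossing. Also $w(A)\le2E$, because each charged pair has a member outside $S$.

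Run the procedure afresh on pairs between $A$ and $I$, with capacities $w_e/\varepsilon$ on $A$ and $w_e$ on $I$. Let $I_0$ be the unsaturated part of $I$, and let $A_0$ be the chords crossing $I_0$. All of $A_0$ is saturated, and the partners of $S\cap A_0$ lie outside $S$. Hence $w(S\cap A_0)\le\varepsilon E$.

The chords outside $I_0\cup A_0$ have total weight at most $(1+1/\varepsilon)w(A)\le4E/\varepsilon$, and none crosses $I_0$. Solve this subproblem with accuracy $\varepsilon^2$ and add $I_0$. The result has weight at least $w(S)-5\varepsilon E$. Rescaling $\varepsilon$ finishes the proof. □

## 5 Decoding in Polylogarithmic Depth

The sweep above follows a ladder one chord at a time. We now remove this sequential dependence while keeping the total work near-linear.

**Theorem 2.** *For nonnegative scores as in Section 2, and all $n$, $m$ and $\varepsilon$, there is a Boolean circuit of fan-in two, size $(n+m)Q$ and depth $Q$ that reads the $m$ scored arcs and outputs a projective tree of score at least $(1-\varepsilon)\mathrm{OPT}$. Here $Q$ is polynomial in $\log n$ and $1/\varepsilon$.*

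**Idea of the proof.** We would like to build long ladders by doubling, but we cannot store a summary for every pair of first and last chords. We therefore allow each first chord only $Q$ possible right ends, called anchors. For each anchor and level, we store only the best left end.

Cutting a ladder at an anchor may destroy the subtree that hangs there. So some anchors are chosen from the current table, in such a way that every valuable subtree contains one. Lemma 2.1 shows that any ladder can then be replaced by a few anchored pieces at small loss.

**Parameters.** We set

$$\tau=\frac1{\lceil4J(J+2)/\varepsilon\rceil},\qquad H=2\log_2N,\qquad \eta=\frac{\tau^2}{H},$$

$$K=1+\frac1\eta,\qquad \beta=1+\frac H\tau,\qquad \delta=\frac\tau\beta.$$

Thus $K$, $\beta$ and $R$ are at most $Q$, and $(1-\delta)^\beta\ge1-\tau$. Until the end of Lemma 2.2, the table $g$ is fixed.

**Anchors.** For each integer $0\le t\le\log_2U$, let $z_0=0$ and $z_{i+1}=\mathrm{right}(z_i,2^t)$ for as long as this is defined. Put $P_t=\{z_i-1:i\ge1\}$. These sets have two properties.

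- **(P1)** If $g(i,j)\ge2^t$, then $[i,j)$ contains a point of $P_t$.
- **(P2)** An interval containing $K$ points of $P_t$ supports $(K-1)2^t$.

For (P1), let $z_s$ be the last term that is at most $i$. Monotonicity gives $g(z_s,j)\ge2^t$, so $i<z_{s+1}\le j$. For (P2), the interval contains all positions of $K-1$ of the disjoint intervals $(z_s,z_{s+1})$, and each of these supports $2^t$.

The set $Y(p)$ of *anchors* of a position $p$ consists of

- the least multiple of $2^s$ that is at least $p$, for each $0\le s\le\log_2N$, and
- the first $K$ points of $P_t$ that are at least $p$ (all of them, if there are fewer), for each $t$.

We have $|Y(p)|\le Q$. The definition also gives:

- **(P3)** If $y\in Y(p)$ and $p\le p'\le y$, then $y\in Y(p')$.

**Frames.** A *frame* $(x,e,y;\theta)$ consists of a *base* chord $e$, a position $x\le a_e$, an anchor $y\in Y(b_e)$, and a level $\theta$ supported by $[x,a_e]\cup[b_e,y]$.

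A *chain* is a sequence of frames $(x_s,f_s,y_s;\theta_s)$, $1\le s\le c$, with $a_{f_{s+1}}<x_s$ and $y_s<b_{f_{s+1}}$ for $s<c$. Its value is

$$\sum_{s=1}^c\theta_s+\sum_{s=1}^{c-1}\big(g(a_{f_{s+1}},x_s)+g(y_s,b_{f_{s+1}})\big).$$

This value is supported by $[x_c,a_{f_1}]\cup[b_{f_1},y_c]$. Indeed, the sets that witness the individual terms use disjoint positions. For any two of these sets, one lies in an interval containing no endpoint of the other, so their union is noncrossing.

We keep a *store* with at most one frame for each key $(e,y,\theta)$. Among all frames offered with that key, it keeps the one with the largest $x$. The store has size $mQ$. Increasing some $x_s$ preserves a chain and cannot lower its value, so these replacements do no harm.

For each chord $e$, we initially offer:

1. the frame $(a_e,e,y;\mathrm{rd}(w_e))$, for each $y\in Y(b_e)$;
2. the frame $(a_e,e,z;\mathrm{rd}((K-1)2^t))$, for each $t$ such that $P_t$ has a $K$th point $z$ at or after $b_e$.

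The second kind is a frame by (P2).

An *anchored ladder* is a ladder $L=e_1,\dots,e_k$ together with some $y\in Y(b_1)$ such that $y\ge b_k$. For $\mu\le1$, the store *$\mu$-represents* it if it contains a frame $(x,e_1,y;\theta)$ with $x\ge a_k$ and $\theta\ge\mu\,\mathrm{val}(L)$.

**Lemma 2.1.** *Let $L=e_1,\dots,e_k$ be any ladder. Suppose the initial frames have been offered and the store $\mu$-represents every anchored ladder of at most $k$ chords. Then there is a chain of at most $\beta$ stored frames that has first base $e_1$, lies within $[a_k,b_k]$, and has value at least $(1-3\tau)\mu\,\mathrm{val}(L)$.*

*Proof.* Put $v=\mathrm{val}(L)$, and let $t\ge0$ be least with $2^t\ge\eta v$. Since $v\le U$, the set $P_t$ is defined.

Suppose first that $[b_1,b_k]$ contains at least $K$ points of $P_t$. As $(K-1)2^t\ge v$, an initial frame of the second kind, based at $e_1$, has value at least $(1-\delta)v$. It forms the required chain by itself.

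We may therefore assume that $[b_1,b_k]$ contains fewer than $K$ points of $P_t$. All of them then belong to $Y(b_1)$.

For $s<k$, call $[b_s,b_{s+1})$ the $s$th *gap*, and call $g(b_s,b_{s+1})$ its value. We split $L$ into consecutive anchored ladders. A piece ending with $e_s$ will get an anchor in the $s$th gap, and the last piece will get the anchor $b_k$. The *cost* of a cut is zero if the anchor is $b_s$, and is the value of the gap otherwise.

Replacing each piece by its representing frame yields a chain within $[a_k,b_k]$. The terms on the left between pieces do not decrease. The term on the right decreases by at most the cost of the cut. It therefore suffices to find at most $\beta$ pieces with total cost at most $3\tau v$.

Call a gap *heavy* if its value exceeds $\tau v$, and *light* otherwise. There are at most $1/\tau-1$ heavy gaps.

*The first piece.* If some light gap contains a point of $P_t$, take the last such gap and a point $z\in P_t$ in it. All chords before this gap form one piece, with anchor $z\in Y(b_1)$. The cost is at most $\tau v$. If there is no such gap, we skip this step.

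*The runs.* Split the remaining chords at every heavy gap. This gives at most $1/\tau$ runs. A gap inside a run is light, so by the choice of the first piece it contains no point of $P_t$. By (P1), its value is less than $2^t$. If $t=0$, that value is zero. Otherwise it is less than $2\eta v$, by minimality of $t$.

*The remaining pieces.* Let the right endpoints of a run range from $p$ to $q$. Partition the integer interval $[p,q]$ into at most $H$ dyadic intervals $(z-2^s,z]$ with $2^s\mid z$. Each of these that contains right endpoints of the run defines a piece, with anchor $z$. This is allowed because $z$ is an anchor of every position in that dyadic interval.

The last piece of the run has anchor $q$, so the cut at the following heavy gap, if any, costs nothing. Every other cut lies inside the run and costs at most $2\eta v$.

In total there are at most $1+H/\tau=\beta$ pieces. Their cost is at most $\tau v+(H/\tau)\cdot2\eta v=3\tau v$. □

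**Merging.** A *merge step* considers all chains of two stored frames, $(x,e,y;\theta)$ followed by $(x',e',y';\theta')$, such that $y'\in Y(b_e)$. For all levels $u\le g(a_{e'},x)$ and $u'\le g(y,b_{e'})$, it offers the frame

$$\big(x',\,e,\,y';\ \mathrm{rd}(\theta+u+u'+\theta')\big).$$

We do not enumerate these pairs. Fix the first frame and the values $y',\theta',u,u'$, which makes $mQ$ choices in all. The key of the offered frame is now fixed. So we need only the largest $x'$ among stored frames with anchor $y'$ and level $\theta'$ whose base satisfies

$$a_{e'}\le\mathrm{left}(x,u)\quad\text{and}\quad b_{e'}\ge\mathrm{right}(y,u').\tag{1}$$

This is a two-dimensional dominance query. A merge step is thus a batch of $mQ$ such queries, on point sets of total size $mQ$.

**Lemma 2.2.** *After $j\beta$ merge steps, the store $(1-4\tau)^{j+1}$-represents every anchored ladder of at most $2^j$ chords.*

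*Proof.* The initial frames of the first kind give the case $j=0$. Assume the claim for $j$, and put $\mu=(1-4\tau)^{j+1}$.

Take a ladder $L=e_1,\dots,e_k$ with anchor $y$ and $2\le k\le2^{j+1}$. Split it into an inner and an outer part, both nonempty and of at most $2^j$ chords. By (P3), $y$ is also an anchor for the outer part, so one stored frame $\mu$-represents that part. Lemma 2.1 replaces the inner part by at most $\beta$ stored frames.

By monotonicity of $g$, these frames together form a chain of value at least $(1-3\tau)\mu\,\mathrm{val}(L)$. By (P3), $y$ is an anchor of the right endpoint of every base in the chain. Each further merge step can therefore replace the two outermost frames by one, retaining at least a fraction $1-\delta$ of the chain's value.

After $\beta$ steps, a single frame $(x,e_1,y;\theta)$ remains. It has $x\ge a_k$ and

$$\theta\ge(1-\tau)(1-3\tau)\mu\,\mathrm{val}(L)\ge(1-4\tau)\mu\,\mathrm{val}(L).\qquad\square$$

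**Algorithm 1** (parallel decoding). Start with the zero table $g$, and repeat the following round $J$ times.

1. Compute the anchors from $g$, and build a new store from the initial frames.
2. Perform $J\beta$ merge steps.
3. Set $\hat g\leftarrow g$. Then, $\beta$ times, join $\hat g$ with the blocks $(x,y;\theta+\hat g(a_e,b_e))$ given by the stored frames $(x,e,y;\theta)$.
4. Set $g\leftarrow\hat g$.

Finally, follow backpointers from $g(0,N+1)$ and complete the result to a tree.

*Proof (of Theorem 2).* We first bound the loss. The triples in step 3 are blocks, since a frame uses no position in $(a_e,b_e)$. Hence $\hat g$ is always a table, and $\hat g\ge g$.

Suppose a round starts with an $(r,\rho)$-good table. Let $S$, $(i,j)$ and $L$ be as in Lemma 1.3. After step 2, Lemma 2.2 lets us apply Lemma 2.1 with $\mu=(1-4\tau)^{J+1}$. We obtain a chain of $c\le\beta$ stored frames within $[a_k,b_k]$, of value at least $(1-3\tau)\mu\,\mathrm{val}(L)$.

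For $s<c$, let $I_s$ be the open interval under the base of frame $s+1$, and let $I_c=(i,j)$. Let $V_s$ be the value of the first $s$ frames, plus the values of $g$ on the two intervals between frame $s$ and the ends of $I_s$. The $s$th join can use frame $s$, so induction on $s$ gives $\hat g(I_s)\ge(1-\delta)^sV_s$ after that join. At the end of the round, therefore,

$$\hat g(i,j)\ge(1-\tau)\Big(g(i,a_k)+(1-3\tau)\mu\,\mathrm{val}(L)+g(b_k,j)\Big)\ge(1-4\tau)^{J+2}\rho\,w(S).$$

After $J$ rounds, the approximation factor is at least $(1-4\tau)^{J(J+2)}\ge1-\varepsilon$.

We next bound the resources on a parallel random-access machine with $(n+m)Q$ processors and memory cells. Each of the following takes time $Q$.

- *Anchors.* Repeated squaring of the map $\mathrm{right}(\cdot,2^t)$ gives all terms $z_i$. Binary search then gives the sets $Y(p)$.
- *Joins and store updates.* These consist of sorting and of prefix minima or maxima.
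- *Dominance queries (1).* Sort each point set by one coordinate. Sort each dyadic block of that order by the other coordinate, and compute its prefix maxima. A query needs one binary search in each of logarithmically many blocks.
- *Output.* Keep the data of all $Q$ phases, and mark backpointers one phase at a time in reverse. Finding the shortest covering arcs for Lemma 1.1 is one more batch of dominance queries.

The algorithm performs $Q$ such operations, after one sort to number the endpoints.

A machine step has the standard circuit simulation. One sorts the memory requests together with the cells, serves them by a prefix computation, and sorts them back. With the sorting network of Batcher (1968), this has size $(n+m)Q$ and depth $Q$. Composing $Q$ steps proves the theorem. □

**Corollary 2.1.** *For nonnegative, polynomially bounded integer weights, the bounds of Theorems 1 and 2 also hold for maximum-weight noncrossing digraphs, noncrossing sets of spans, and independent sets in circle graphs given by their chords.*

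*Proof.* The last of these is the chord problem itself. For the others, map a span $(i,j)$ with $\lambda=(j-i)/(n+1)$ to the chord from $i+(1-\lambda)/3$ to $j-(1-\lambda)/3$. Two such chords cross exactly when the spans interleave. For digraphs, give each span the total weight of its two arcs. □

## 6 RNN Simulation of the Decoder

We now return to recurrent encoders. Each word receives, in binary, a list of $\kappa\le n$ distinct candidate heads and their scores.

**Theorem 3.** *For nonnegative scores as in Section 2, and all $n$, $\kappa$ and $\varepsilon$, there is a dilated stack of ReLU layers, with fixed position embeddings, that outputs at each word its head in a projective tree of score at least $(1-\varepsilon)\mathrm{OPT}$. The stack has depth $Q$ and width $\kappa Q$, including the embeddings. It uses only the $n$ word positions, and every activation is $0$ or $1$.*

*Proof.* A constant number of layers with $\mathbf W=0$ can apply Boolean gates at each position, using $\mathrm{ReLU}(x+y-1)$ and $\mathrm{ReLU}(1-x)$.

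A layer of dilation $\Delta$ can copy its input into the first half of its state, and the first half of the previous state into the second half. Position $i$ then sees $\mathbf x_{i-\Delta}$, $\mathbf x_i$ and $\mathbf x_{i+\Delta}$.

Let $n'$ be the largest power of two that is at most $n$. One layer of dilation $n'$ brings all inputs to the first $n'$ positions. Another returns the outputs at the end.

Take the circuit of Theorem 2 for $m=\kappa n$. Rewrite it with NAND gates of fan-out at most two, which preserves the bounds on size and depth. Distribute its nodes over the $n'$ positions, with $B=\kappa Q$ slots per position and $B$ a power of two. Place input and output nodes at the positions that hold their words. Give every slot two input ports and two output ports. The wiring of the circuit then extends to a permutation of $2n'B$ port indices.

Any such permutation can be routed in $2\log_2(2n'B)-1$ stages, each of which swaps selected pairs of indices differing in one fixed bit (Beneš, 1965). If that bit belongs to the index within a position, the stage is local. Otherwise it exchanges data between positions at distance $2^s$, for some $s$, which a dilated layer provides.

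The embedding of a position holds its index, its slot types and its switch settings. These are $O(B\log(nB))$ bits, independent of the input, and are copied up the stack. Each routing stage thus takes a constant number of layers.

Routing all wires and applying all gates advances the evaluation by one level of the circuit. After $Q$ repetitions the outputs are correct. □

The output is compatible with ordinary head selection. Encode each position, and each computed head, by its binary digits written as $\pm1$. For every word, the inner product of these codes is then uniquely maximised at its computed head.

**Corollary 3.1.** *Let a model assign head probabilities $\Pr(h\mid d)$, and let $\varepsilon\ge1/n$. Give each word its $\lceil1/\varepsilon\rceil$ most probable heads, with scores $\lfloor\Pr(h\mid d)/\varepsilon\rfloor$. Then a stack as in Theorem 3, of width and depth $Q$, outputs a projective tree whose expected fraction of correct heads under the model is within $2\varepsilon$ of that of the best projective tree.*

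*Proof.* Every omitted arc has probability below $\varepsilon$. Thus $\varepsilon$ times the score of any arc is at most its probability, and falls short of it by less than $\varepsilon$. Rounding and pruning together cost at most $\varepsilon n$ expected correct heads. Theorem 3 costs at most another $\varepsilon n$. □

**Plain stacks.** We finally show that dilation cannot be dropped. Consider a plain stack of $\ell$ layers in which each recurrent state, including any memory cell, has at most $q$ bits. The cells may be arbitrary position-dependent functions, and residual connections are allowed. Each word may see all listed arcs incident to it, with their scores.

The stack produces vectors $\mathbf z_i$. Word $d$ then selects the head $h$ that maximises an arbitrary function $\psi(h,d,\mathbf z_h,\mathbf z_d)$, with ties broken by position. The selected arcs need not form a tree. We credit them with the score of their best conflict-free subset.

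**Theorem 4.** *Let $n$ be divisible by $6$. Suppose such a plain stack achieves at least $\frac{15}{16}\mathrm{OPT}$ on every input with at most two candidate heads per word and scores in $\{0,1,2\}$. Then $\ell q\ge n/36$.*

*Proof.* Put $G=n/6$. The left half of the sentence consists of triples $u_t\,c_t\,v_t$ for $t=1,\dots,G$. The right half consists of triples $u'_t\,c'_t\,v'_t$ for $t=G,\dots,1$. For $y\in\{0,1\}^G$, list the following arcs for each $t$.

| Name | Arc | Score |
|---|---|---|
| $A_t$ | $(u_t,v_t)$ | $2$ |
| $B_t$ | $(c_t,v_t)$ | $1$ |
| $C_t$ | $(c_t,c'_t)$ | $2$ |
| $D_t$ | $(u'_t,v'_t)$ | $2y_t$ |

The only conflicts among them are $A_t$ with $B_t$, $A_t$ with $C_t$, and $C_t$ with $D_t$.

If $y_t=0$, the best choice in group $t$ is $\{B_t,C_t\}$, of score $3$. Without $B_t$, at most $2$ is possible. If $y_t=1$, the best choice is $\{A_t,D_t\}$, of score $4$. Without $A_t$, at most $3$ is possible. By Lemma 1.1, $\mathrm{OPT}=\sum_t(3+y_t)\le4G$.

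The inputs in the left half do not depend on $y$. By induction over the layers, the vectors $\mathbf z_i$ in that half are determined by the $\ell$ backward states at position $3G+1$. These states take at most $2^{\ell q}$ joint values.

Set $\hat y_t=1$ if $v_t$ ranks $u_t$ above $c_t$ as its head, and $\hat y_t=0$ otherwise. The vector $\hat y$ depends only on the left half, so it too takes at most $2^{\ell q}$ values.

Whenever $\hat y_t\ne y_t$, the required arc into $v_t$ is not selected, and at least one unit of score is lost. The assumed guarantee thus puts every $y$ within Hamming distance $G/4$ of its $\hat y$. By Hoeffding's inequality, a ball of this radius contains at most a fraction $e^{-G/8}$ of $\{0,1\}^G$. Hence $2^{\ell q}\ge e^{G/8}$, which gives $\ell q\ge G/6=n/36$. □

On the same inputs, Theorem 3 with $\kappa=2$ and $\varepsilon=1/16$ needs only polylogarithmically many state bits, summed over all layers.

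## 7 Concluding Remarks

For nonnegative first-order scores, near-optimal projective decoding needs neither cubic time nor a full chart. It can be done with near-linear work in polylogarithmic depth. With few candidate heads per word, it fits in a dilated recurrent stack of polylogarithmic width. A plain finite-precision BiLSTM stack of fixed size cannot give the same guarantee. Any explanation of its success through implicit decoding must therefore use properties of the sentences and scores it actually encounters.

The polylogarithmic factors in our bounds are large, and we claim no speed-up at ordinary sentence lengths. Nor do we show that training finds the network of Theorem 3. Exact decoding, forbidden arcs, higher-order scores and the acyclicity constraint of DAG decoding lie outside our upper bounds. Signed scores can be shifted to be nonnegative, but the ratio then refers to the shifted scores.
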